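# On the spin models whose inverse problem can be solved in closed form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider models of binary spins defined by an arbitrary set of monomial interactions, each with its own free coupling. We ask when the couplings can be written in closed form as functions of the empirical averages, allowing any finite combination of arithmetic operations, radicals, exponentials, logarithms and indefinite integrals. We prove that this is possible if and only if the model is a tree of blocks of two kinds, glued along complete submodels. The blocks are the complete models, and the three-spin Ising model conditioned on further spins. Every other model reduces to one of six models on at most four spins, which lead to unsolvable equations of degree five or seven. As consequences, we list the graphs on which the inverse Ising problem with free couplings is solvable, determine when the entropy is exactly a combination of cluster entropies, and extend the classification to hierarchical models of non-binary variables.

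## 1 Introduction

Recordings of neurons, protein sequences and market trades are often summarized by a maximum entropy model. One chooses a set of observables and looks for the couplings which reproduce their measured averages. This inverse problem is nearly always treated by iteration or by approximation. The few models which can be inverted exactly play a special role, since the Bethe and cluster approximations are obtained by applying their solutions to other systems.

Mastromatteo [1, Chapter 4], [2] gave a common derivation of such solutions for complete models, for trees and for one-dimensional chains (see also [3]). In each case the entropy is a combination of entropies of clusters whose marginals are fixed by the data, and he suggested that this is the general form of a solution. It was later observed that a change of spin variables can turn one set of interactions into a very different one without affecting inference [4, 5]. An exactly solvable model may therefore be hard to recognize. Which inverse problems can be solved exactly, and are there solutions of a different kind?

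Partial answers come from the theory of contingency tables. Decomposable models have rational maximum likelihood estimators [6], and Bartlett [7] reduced the three-spin Ising model to a cubic equation. Geiger, Meek and Sturmfels [8] proved that a graphical model, which contains all interactions on the cliques of a graph, has a rational estimator only if it is decomposable. They also showed that the four-cycle with fields is not solvable by radicals. Rational estimators in general have a product form [9, 10], and they have been classified for two-way tables with forbidden cells [11]. Esterov [12] classified the polynomial systems with generic coefficients which are solvable by radicals, but likelihood equations have special coefficients. We know of no classification of solvable spin models which goes beyond rational functions.

This work gives such a classification for monomial interactions of any order, with one free coupling per interaction. Section 2 defines closed forms and two reductions which preserve them. Section 3 states the main result, Theorem 3.1. The solutions which appear there are built from classical formulas. What is new is that no other model has a closed-form solution. Section 4 gives applications.

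The longer proofs are in the appendices. They combine a monodromy argument with a structure theorem for subsets of a binary vector space. The latter extends a theorem of Douthitt and Oxley [13], which characterizes by excluded minors the sets built from complete blocks alone.

## 2 Binary inference

In this section we introduce the models and say what it means to solve them. We then show that solvability passes from a model to smaller ones.

### 2.1 Statistical model

Let $s\in\Omega=\{-1,1\}^N$. A *cluster* $v\subseteq\{1,\dots,N\}$ defines the monomial $\phi_v(s)=\prod_{i\in v}s_i$. We regard clusters as vectors of $V=\mathbb F_2^N$, so that $\phi_v\phi_w=\phi_{v+w}$.

**Definition 2.1.** A *spin model* is a set $E\subseteq V$ which contains $0$. Its probability densities are
$$p(s)=\exp\Big(\sum_{e\in E}g_e\phi_e(s)\Big),$$
where the $M=|E|-1$ couplings with $e\ne0$ are free and $g_0$ fixes the normalization. The vectors of $B=V\setminus E$ are called *missing*.

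A change of basis in $V$ amounts to using $N$ independent monomials as new spins, and only permutes the configurations. These are the gauge transformations of [4], and we identify models related by them. If $E$ does not span $V$, then in a suitable basis some spins are absent from the model and can be dropped. We therefore always regard $E$ as a subset of its span.

### 2.2 The inverse problem

Let $\bar p$ be strictly positive empirical frequencies, with averages $\bar\phi_e=\sum_s\bar p(s)\phi_e(s)$. Exactly one density $p^\star$ of the model reproduces $\bar\phi_e$ for all $e\in E$ [14]. Its entropy $S(\bar\phi)$ is analytic in the interior of the marginal polytope, and
$$g_e^\star=-\frac{\partial S}{\partial\bar\phi_e},\qquad \chi^{-1}_{e,f}=-\frac{\partial^2S}{\partial\bar\phi_e\,\partial\bar\phi_f}\qquad(e,f\neq0),\tag{2.1}$$
where $\chi$ is the covariance matrix of the operators.

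**Definition 2.2.** A function of $x_1,\dots,x_n$ has a *closed form* if its germ at some point belongs to the last field of a tower
$$\mathbb C(x_1,\dots,x_n)=K_0\subset K_1\subset\dots\subset K_r,\qquad K_{j+1}=K_j(y_j),$$
of fields of meromorphic germs. At each step we require either that all partial derivatives $\partial_iy_j$ lie in $K_j$, or that all ratios $\partial_iy_j/y_j$ do.

This is Liouville's notion of solvability by quadratures. It allows radicals, logarithms, exponentials, trigonometric functions and their inverses, and iterated integrals of all of these. By (2.1), the entropy has a closed form if and only if all the couplings do, and if and only if all the probabilities $p^\star(s)$ do. In that case we call the model *solvable*. We call it *rational* if $p^\star$ is a rational function of the averages.

**Proposition 2.1.** A spin model is solvable if and only if $p^\star$ can be expressed by radicals in the averages.

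This is an instance of a classical fact about algebraic functions [15], whose proof is recalled in Appendix A.1.

### 2.3 Reductions

**Definition 2.3.** Let $W$ be a subspace spanned by elements of $E$. The *restriction* of $E$ to $W$ is the model $E\cap W$. The *contraction* $E/W$ is the image of $E$ in $V/W$. A *minor* of $E$ is the result of any sequence of these operations.

Restriction corresponds to data whose averages vanish outside $W$. Contraction corresponds to data in which the operators of $W$ are frozen at $+1$. In matroid theory these are called induced minors.

**Proposition 2.2.** Every minor of a solvable model is solvable, and every minor of a rational model is rational.

The proof is in Appendix A.2. For rational estimators, the passage to frozen data appears in [11].

## 3 Solvable representations

We first describe the models which can be solved, and then six which cannot. The main theorem says that these two lists account for all spin models.

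### 3.1 Blocks

**Definition 3.1.** A model is *complete* if $E=V$. It is *cubic* if its missing set is a coset of a subspace of codimension three. Models of either kind are called *blocks*.

Put $\tilde p=2^{-N}\sum_{e\in E}\bar\phi_e\phi_e$. A complete model has the solution $p^\star=\tilde p$.

For a cubic model one can choose spins $(s_1,s_2,s_3,z)$, with $z\in\{-1,1\}^{N-3}$, so that the missing monomials are exactly those containing $s_1s_2s_3$. Conditionally on $z$, the first three spins form an Ising model with arbitrary fields and pair couplings. We call the case $N=3$ the *triangle*.

Matching the averages gives $p^\star=\tilde p+t_z\,s_1s_2s_3$ for some numbers $t_z$. The missing couplings vanish when, for each $z$,
$$\prod_{s_1s_2s_3=1}\big(\tilde p(s_1,s_2,s_3,z)+t_z\big)=\prod_{s_1s_2s_3=-1}\big(\tilde p(s_1,s_2,s_3,z)-t_z\big).\tag{3.1}$$
The quartic terms cancel, which leaves Bartlett's cubic [7]. The required root is the one which makes all eight factors positive.

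### 3.2 Trees of blocks

**Definition 3.2.** A *splitting* of $E$ is a pair of proper subspaces $W_1,W_2\subset V$ with $E\subseteq W_1\cup W_2$. Its *separator* is $U=W_1\cap W_2$. The splitting is *complete* if $U\subseteq E$.

A model is a *tree of blocks* if it is a block, or if it has a complete splitting for which both $E\cap W_1$ and $E\cap W_2$ are trees of blocks.

Since $E$ spans $V$, every splitting satisfies $W_1+W_2=V$. If it is complete, then $E\cap W_i$ spans $W_i$.

For a subspace $U\subseteq E$, the averages determine the joint distribution of the operators of $U$. We call its entropy $S^U$ a *cluster entropy*.

**Proposition 3.1.** Given a complete splitting, choose spins $(x,z,y)$ so that $W_1$, $U$ and $W_2$ consist of the monomials in $(x,z)$, in $z$ and in $(z,y)$ respectively. Let $p_i^\star$ and $S_i$ solve the model $E\cap W_i$. Then
$$p^\star(x,z,y)=\frac{p_1^\star(x,z)\,p_2^\star(z,y)}{\bar p(z)},\qquad S=S_1+S_2-S^U.\tag{3.2}$$

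*Proof.* Both $p_i^\star$ have marginal $\bar p(z)$, because $U\subseteq E$. The density in (3.2) therefore has marginals $p_1^\star$ and $p_2^\star$, and matches all the averages. Its logarithm involves only operators of $E$. The formula for $S$ follows by averaging this logarithm. ∎

### 3.3 Six unsolvable models

We specify six models by their missing clusters.

| Model | $N$ | Missing clusters | Missing set in any basis |
|---|---|---|---|
| $O_1$ | 3 | 12, 13, 23 | the nonzero vectors of a two-dimensional subspace |
| $O_2$ | 4 | 1234 | one vector |
| $O_3$ | 4 | 123, 124, 134 | three independent vectors |
| $O_4$ | 4 | 123, 124, 134, 234 | a basis |
| $O_5$ | 4 | 123, 124, 134, 234, 1234 | a basis and its sum |
| $O_6$ | 4 | 1, 2, 12, 3, 4, 34 | the nonzero vectors of two complementary two-dimensional subspaces |

The model $O_1$ is equivalent to a ring of four spins without fields. The model $O_5$ is the fully connected Ising model with fields on four spins.

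**Proposition 3.2.** None of $O_1,\dots,O_6$ is solvable. The triangle is not rational.

**Proposition 3.3.** A spin model which has none of $O_1,\dots,O_6$ as a minor is a tree of blocks.

These are proved in Appendices B and C.

### 3.4 The classification

**Theorem 3.1.** For a spin model with free couplings, the following are equivalent.

1. The inverse problem has a closed-form solution.
2. The inferred probabilities can be expressed by radicals in the averages.
3. None of $O_1,\dots,O_6$ is a minor of the model.
4. The model is a tree of blocks.

When these hold, $p^\star$ is a rational function of the averages and of the roots of the cubics (3.1) of its blocks.

*Proof.* Conditions 1 and 2 are equivalent by Proposition 2.1. They imply 3 by Propositions 2.2 and 3.2, and 3 implies 4 by Proposition 3.3. Equations (3.1) and (3.2) show that 4 implies the last statement, and hence 2. ∎

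We can now determine how far the cluster formulas of [1, 2] extend.

**Theorem 3.2.** For a spin model with free couplings, the following are equivalent.

1. The model is a tree of complete blocks.
2. On some open set of averages, $S=\sum_Uc_US^U$, where $U$ runs over subspaces contained in $E$ and the $c_U$ are real constants.
3. The model is rational.

*Proof.* Condition 1 implies 2 by (3.2).

Assume 2. Each $S^U$ is a sum of terms $-\ell\log\ell$ with $\ell$ affine in the averages. By (2.1), $\chi^{-1}$ is rational, and so is $\chi$. For $e\in E\setminus\{0\}$ and any $v\in V$, differentiating $\langle\phi_v\rangle$ with respect to $g_e$ gives
$$\langle\phi_{v+e}\rangle=\bar\phi_e\langle\phi_v\rangle+\sum_f\chi_{e,f}\frac{\partial\langle\phi_v\rangle}{\partial\bar\phi_f}.$$
Since $E$ spans $V$, all the moments of $p^\star$ are rational by induction. This gives 3.

Assume 3. The model is a tree of blocks by Theorem 3.1, and each block is a minor. A cubic block contracts to the triangle, which is not rational. Hence all the blocks are complete. ∎

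**Remark 3.1.** Cluster formulas thus account for exactly the rational solutions. Allowing arbitrary radicals, elementary functions and quadratures adds only the cubic equation (3.1).

## 4 Applications

### 4.1 Pairwise models

A graph is *chordal* if each of its cycles of length at least four has a chord.

**Corollary 4.1.** Consider the Ising model on a finite graph, with a free coupling on each edge.

- With a free field on each vertex, it is solvable if and only if the graph is chordal and contains no $K_4$. It is rational if and only if the graph is a forest.
- Without fields, it is solvable if and only if the graph is chordal and contains no $K_5$. It is rational if and only if the graph is chordal and contains no $K_4$.

*Proof.* Fields are equivalent to couplings with one extra vertex, so it suffices to treat the second case. Without fields, $K_2$ and $K_3$ are complete, $K_4$ is the triangle, and $K_5$ is $O_5$. Induced subgraphs are restrictions, and a chordless cycle of length at least four contracts to $O_1$. This proves necessity.

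Conversely, discard the isolated vertices. A chordal graph has a vertex $i$ whose neighbours form a clique $K$ [16], and here $|K|\le3$. If the graph is the clique $K\cup\{i\}$, the model is a block. Otherwise the edges of this clique and the edges avoiding $i$ span the two members of a splitting. Its separator is spanned by the edges of $K$, so it is complete. Induction gives a tree of blocks, all of which are complete if there is no $K_4$. ∎

For example, the open chain with fields and with first- and second-neighbour pair couplings is solved by $N-2$ separate cubics. The nearest-neighbour ring with $N\ge4$ free couplings has no closed-form solution.

### 4.2 Non-binary variables

Let the variable $x_i$ take $q_i\ge2$ values. Let $\Delta$ be a family of clusters which contains the singletons and is closed under taking subsets. The *hierarchical model* $\Delta$ consists of the densities whose logarithm is a sum of arbitrary functions of the variables in each cluster of $\Delta$. Potts models with general pair couplings are examples.

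The model is *reducible* if there are proper sets of variables $I_1,I_2$, with $I_1\cap I_2\in\Delta$, such that every cluster of $\Delta$ lies in $I_1$ or in $I_2$. Its two *pieces* are the models induced on $I_1$ and $I_2$.

**Corollary 4.2.** A hierarchical model has a closed-form maximum likelihood estimator if and only if repeated reduction leads to pieces of the following two kinds:

- pieces containing all their clusters;
- pieces whose missing clusters are exactly those containing three given variables, all three of them binary.

*Proof.* Formulas (3.1) and (3.2) hold when $x,y,z$ range over any finite sets, which gives sufficiency.

For necessity we use induction on the number of variables. Suppose a solvable model is reducible. For data which do not depend on the variables outside $I_1$, the solution is that of the first piece times a uniform density. Lemma A.3 shows that this piece is solvable, and the same holds for the second.

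Suppose now that the model is irreducible. Keeping two values of each variable defines a face in the sense of Appendix A.2. Hence the spin model $E=\Delta$ is solvable.

This spin model has no complete splitting. Given one, put $I_k=\{i:\{i\}\in W_k\}$, which is a proper set of variables. The subsets of a cluster of $\Delta$ form a subspace covered by $W_1\cup W_2$, so that cluster lies in $I_1$ or in $I_2$. Also $I_1\cap I_2\in U\subseteq\Delta$, so the model would be reducible.

By Theorem 3.1, $E$ is a block. If it is cubic, its missing set is a coset which is closed under taking supersets. It is then closed under intersections, because $v\cap w=v+w+(v\cup w)$. It thus consists of the supersets of a single cluster, which has three elements since the codimension is three.

Suppose one of these three variables takes more than two values. Keep three of its values and two values of each of the other two, and fix all remaining variables. This face is the $2\times2\times3$ table without three-body interaction, which is the unsolvable system (b) of Appendix B. ∎

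## 5 Conclusion

For monomial interactions with free couplings, the inverse problems which have a closed-form solution are exactly the trees of complete and cubic blocks. Whenever a model is not solvable, the obstruction is already present in a minor with at most four spins.

The results concern formulas valid on an open set of data for a finite system. They do not cover tied couplings, regularized estimators, or limits of large $N$. In particular, they do not conflict with the solution of the translation invariant chain in [1], where the loop closing the chain is neglected. For arbitrary non-monomial operators the classification remains open.

## Appendix A. Closed forms

We work in a slightly wider setting. Let $\Omega$ be a finite set, and let $\mathcal L\subseteq\mathbb R^\Omega$ be spanned by integer-valued functions, including the constants. For unnormalized data $u\ge0$, let $p^\star(u)$ maximize $-\sum_sp_s\log p_s$ over the polytope $\{p\ge0:p-u\in\mathcal L^\perp\}$. This polytope depends continuously on $u$ and the objective is strictly concave, so $p^\star$ is continuous.

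For $u>0$, the vector $p^\star$ is the unique positive solution [14] of
$$p-u\in\mathcal L^\perp,\qquad\log p\in\mathcal L.\tag{A.1}$$
The second condition is a system of binomial equations, so the analytic functions $p_s^\star$ are algebraic.

For a spin model, $\mathbb C(u)$ is a purely transcendental extension of $\mathbb C(\bar\phi)$, and $p^\star(u)$ differs from the normalized solution by the factor $\sum_su_s$. The Galois groups are therefore the same in both sets of variables.

Call a nonzero polynomial $P(x,y)$ *solvable* if, as a polynomial in $y$, it has a solvable Galois group over $\mathbb C(x)$.

### A.1 Quadratures and radicals

**Lemma A.1.** An algebraic function $\alpha$ which has a closed form is a root of a solvable polynomial.

*Proof.* Let $L$ be the normal closure of $K_0(\alpha)$, and put $G_j=\operatorname{Gal}(LK_j/K_j)\subseteq G_0$. If $y=y_j$ is transcendental over $K_j$, then $G_{j+1}=G_j$. Otherwise, differentiate its minimal equation $y^n+c_1y^{n-1}+\dots+c_n=0$ and use minimality.

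- If all $\partial_iy$ lie in $K_j$, one finds $\partial_i(ny+c_1)=0$. Hence $y\in K_j$.
- If all $\partial_iy/y$ lie in $K_j$, one finds $\partial_i(y^n/c_n)=0$. Hence $y^n\in K_j$, and the extension is cyclic.

In every case $G_{j+1}$ is normal in $G_j$ with cyclic quotient. The $r$-th derived subgroup of $G_0$ therefore lies in $G_r$ and fixes $\alpha$. Being normal in $G_0$, it fixes all conjugates of $\alpha$, so it is trivial. ∎

Roots of solvable polynomials are expressible by radicals, and radicals have a closed form near a generic point. This proves Proposition 2.1.

### A.2 Specialization of the data

**Lemma A.2.** If $P(x,y)$ is solvable, then its restriction to an affine subspace of the variables $x$ is either zero or solvable.

*Proof.* It suffices to treat the hyperplane $x_1=0$. Extend the $x_1$-adic valuation to the splitting field of $P$. The residue field is a Galois extension of $\mathbb C(x_2,\dots,x_n)$ whose group is a quotient of the decomposition group [17, Chapter I, §7], and so is solvable. By Gauss's lemma, $P$ splits into linear factors over the valuation ring. Its restriction, if nonzero, therefore splits over the residue field. ∎

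**Lemma A.3.** Let $A\subseteq\mathbb R^\Omega$ be spanned by nonnegative vectors. If $p_s^\star$ is a root of a solvable polynomial, then so is its restriction to the nonnegative data in $A$. The degree in $y$ does not increase.

*Proof.* Adding coordinate vectors to $A$ one at a time gives a chain of subspaces up to $\mathbb R^\Omega$, each spanned by nonnegative vectors. We descend along this chain. To pass to a hyperplane, divide the polynomial by the highest power of the equation of that hyperplane which divides it. The quotient still has $p_s^\star$ as a root off the hyperplane, and by continuity also on it. Its restriction is nonzero, so Lemma A.2 applies. ∎

A *face* is the zero set $F$ of a nonnegative function in $\mathcal L$. For data supported on $F$, the vector $p^\star$ is supported on $F$ and solves the model $\mathcal L|_F$. By Lemma A.3, faces inherit both solvability and rationality.

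*Proof of Proposition 2.2.* Let $W$ be spanned by $e_1,\dots,e_r\in E$. Let $H\subseteq\Omega$ be the subgroup on which all the $\phi_{e_i}$ equal one.

The set $H$ is the face defined by $\sum_i(1-\phi_{e_i})$. Its characters are indexed by $V/W$, and the model induced on it is $E/W$.

For the restriction, take data invariant under multiplication by $H$. By uniqueness $p^\star$ is invariant too, so its logarithm contains only monomials of $E\cap W$. It thus solves the model $E\cap W$. Apply Lemma A.3 to the subspace of invariant data. ∎

## Appendix B. The unsolvable models

We prove Proposition 3.2 by reducing the six models to four systems of equations, which are then treated by a single argument.

### B.1 Reduction to four systems

For a spin model, $\mathcal L^\perp$ is spanned by the missing monomials. For a face $F$, it is replaced by its subspace of functions which vanish outside $F$.

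Suppose this space is $\{\sum_jt_jw_j:\sum_jt_j=0\}$, where $w_1,\dots,w_k$ have entries $0,\pm1$ and disjoint supports. Then (A.1) says that $p=u+\sum_jt_jw_j$, with
$$R_1(t_1)=\dots=R_k(t_k),\qquad\sum_jt_j=0,\qquad R_j(t)=\prod_s\big(u_s+t\,w_j(s)\big)^{w_j(s)}.\tag{B.1}$$
Writing $a_j,b_j,c_j,d_j$ for the entries of $u$, we need three such systems and one further equation.

- **(a)** $k=4$ and $R_j(t)=(a_j+t)(b_j+t)$.
- **(b)** $k=3$ and $R_j(t)=\dfrac{(a_j+t)(b_j+t)}{(c_j-t)(d_j-t)}$.
- **(c)** As in (b), except that $R_3(t)=\dfrac{a_3+t}{c_3-t}$.
- **(d)** The single equation $\prod_{i=1}^8(a_i+t)=\prod_{i=1}^8(c_i-t)$.

System (b) describes the $2\times2\times3$ table without three-body interaction, with $w_j$ equal to $s_1s_2$ on the $j$-th layer.

**The model $O_1$.** The space $\mathcal L^\perp$ consists of the even functions with zero sum. Taking the $w_j$ to be the indicators of the four pairs $\{s,-s\}$ gives (a).

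**The model $O_2$.** Here $p=u+t\,s_1s_2s_3s_4$, which gives (d).

**The models $O_3,O_4,O_5$.** No three or four distinct missing vectors have zero sum. Choose three missing vectors $v_1,v_2,v_3$, and let $L$ be spanned by their pairwise sums. Then $L\subseteq E$. The coset $v_1+L$ contains exactly three missing vectors, and every other coset of $L$ contains at most one.

The nonnegative function $\sum_{v\in L}\phi_v$ defines the face on which $\phi_{v_1},\phi_{v_2},\phi_{v_3}$ are not all equal. A combination of monomials vanishes outside this face exactly when its coefficients sum to zero on each coset of $L$. The relevant space is therefore $\{\sum_j\gamma_j\phi_{v_j}:\sum_j\gamma_j=0\}$.

For each $j$ there are four configurations in which $\phi_{v_j}$ differs from the other two monomials. The combination equals $2\gamma_j$ on two of them and $-2\gamma_j$ on the other two. This gives (b).

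**The model $O_6$.** Arrange the configurations in a $4\times4$ table, with rows indexed by $(s_1,s_2)$ and columns by $(s_3,s_4)$. Then $\mathcal L^\perp$ consists of the tables $x_i+y_j$ with $\sum x_i=\sum y_j=0$. The table
$$\begin{pmatrix}1&1&0&0\\1&1&0&0\\0&0&2&0\\0&0&0&2\end{pmatrix}$$
has constant row and column sums, so it lies in $\mathcal L$ and defines a face with ten cells.

The elements of $\mathcal L^\perp$ which vanish outside this face are the tables $x_i-x_j$ with $x_1=x_2$. Put $t_1=x_1-x_3$, $t_2=x_4-x_1$ and $t_3=x_3-x_4$. Each of $\pm t_1,\pm t_2$ appears in two cells, and each of $\pm t_3$ in one. This gives (c).

### B.2 A criterion for unsolvability

The following is a geometric form of Galois's criterion for equations of prime degree.

**Lemma B.1.** Let $\tau$ be a meromorphic function on a connected compact Riemann surface. Suppose its poles are simple and their number $q$ is prime. Let $\sigma$ be an antiholomorphic involution with $\tau\circ\sigma=\bar\tau$. If $\sigma$ fixes at least two poles, but not all of them, then the monodromy group of $\tau$ is not solvable.

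*Proof.* The monodromy group acts transitively on the unramified fibre over $\infty$. The involution sends lifts of a loop to lifts of the conjugate loop, so its action on this fibre normalizes the group.

A solvable transitive group of prime degree $q$ has a unique subgroup of order $q$. Its normalizer is therefore contained in the group of affine maps of $\mathbb F_q$. An affine map with two fixed points is the identity. ∎

### B.3 Monodromy of the four systems

Suppose that one of (a)–(d) is solvable. By Lemma A.1, there are solvable polynomials $P_j$ such that $P_j(u,t_j)=0$ at the positive solutions.

These equations hold at all complex solutions whose entries $p_s$ are nonzero. Indeed, the binomial equations express some entries of $p$ as Laurent monomials in the others, and the data are then given by $u=p-\sum_jt_jw_j$. Thus $P_j(u,t_j)$ becomes a Laurent polynomial in the free entries of $p$ and the free $t_j$. It vanishes for positive entries and small real $t_j$, and hence identically.

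**Systems (a), (b) and (c).** Take data on the line $u=u^0+\tau w_k$, and rename $t_k+\tau$ as $t_k$. The system becomes the curve
$$R_1(t_1)=\dots=R_k(t_k)=z,$$
with parameters $u^0$, together with the function $\tau=\sum_jt_j$.

Choose the parameters of $R_2$ to be the complex conjugates of those of $R_1$, and choose the remaining ones real. Such choices are Zariski dense, so $u^0$ can also be taken generic. In particular, no $P_j$ restricts to zero on the line.

For generic $u^0$, each quadratic $R_j$ has a finite branch value shared with no other. No product of their discriminants is then a square in $\mathbb C(z)$, so the curve is irreducible. Its function field is generated by the $t_j$. By Lemma A.2, the monodromy group of $\tau$ on the smooth compact model of the curve is solvable.

The map
$$\sigma(t_1,t_2,t_3,\dots)=(\bar t_2,\bar t_1,\bar t_3,\dots)$$
is an antiholomorphic involution with $\tau\circ\sigma=\bar\tau$. We now count the poles of $\tau$.

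*Case (a).* Over $z=\infty$ one has $t_j\sim\epsilon_j\sqrt z$. There are eight points, indexed by the signs $\epsilon_j$ up to a global sign, with local parameter $z^{-1/2}$. The function $\tau$ has a simple pole when $\sum_j\epsilon_j\ne0$, and is finite otherwise. This gives five poles: one with all signs equal, and four with a single exceptional sign. The involution exchanges two of them and fixes three.

*Case (b).* As $t\to\infty$, one has $R_j(t)=1+n_j/t+O(t^{-2})$, where $n_j=a_j+b_j+c_j+d_j$. Over $z=1$ there are eight points, indexed by the set $I$ of those $j$ for which $t_j=\infty$. For $I\neq\emptyset$,
$$\tau\sim\frac{\sum_{j\in I}n_j}{z-1}.$$
Generically this gives seven simple poles. The involution fixes exactly those with $I=\{3\}$, $\{1,2\}$ or $\{1,2,3\}$.

*Case (c).* Over $z=1$ there are three simple poles, indexed by the nonempty subsets of $\{1,2\}$. Exactly one is fixed. Over $z=-1$, which generically is not a branch value, $t_3$ has a simple pole at each of four points. Exactly two of these are fixed, namely those with $t_2=\bar t_1$. Again three of seven poles are fixed.

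Each case contradicts Lemma B.1.

**System (d).** Fix all the data except $a_8=\tau$. Then
$$\tau=-t+\frac{\prod_{i=1}^8(c_i-t)}{\prod_{i=1}^7(a_i+t)}.$$
For generic data this function is finite at infinity and has seven simple poles. Take the $c_i$ and three of the $a_i$ real, and let the other four form two conjugate pairs. These choices are Zariski dense, so as before we may assume that the monodromy group is solvable. Complex conjugation fixes three of the seven poles, which contradicts Lemma B.1.

**The triangle.** Its equation is (d) with four factors on each side. The corresponding function $\tau$ has degree three, so $t$ is not a rational function of the data.

This proves Proposition 3.2. ∎

## Appendix C. Structure of the remaining models

We prove Proposition 3.3 by induction on $\dim V$. A model without any splitting is called *round*. The division into round and non-round models is standard in matroid theory; compare [13].

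### C.1 Preliminary facts

Call a subspace $X$ *dense* if at most one eighth of its vectors are missing. The space of a block is dense.

**Lemma C.1.**

1. If $X$ is dense, then $E\cap X$ is not covered by two proper subspaces of $X$. If moreover $U\subsetneq X$ is a subspace and $0\ne u\in U$, then there are $a,a+u\in(E\cap X)\setminus U$.
2. Let $(W_1,W_2)$ be a splitting with separator $U$. Let $C,C'$ be proper subspaces of $W_1$ which cover $E\cap W_1$, with $U\subseteq C'$. Then $(C,C'+W_2)$ is a splitting with separator $C\cap C'$.

*Proof.* Two proper subspaces cover at most three quarters of $X$. The set $X\setminus U$ consists of at least $|X|/4$ disjoint pairs $\{a,a+u\}$. These two facts give part 1. Part 2 follows from $(C'+W_2)\cap W_1=C'$. ∎

**Lemma C.2.** Let $E$ be a tree of blocks.

1. The separator of any splitting contains the separator of a complete splitting.
2. Let $U\subsetneq V$ be dense. Then either $U$ is properly contained in a dense subspace, or there is a splitting $(C,C')$ with $U\subseteq C'$ and $C\cap C'\subsetneq U$.

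*Proof.* Both statements hold for a block, since it is round and its space is dense. Otherwise let $(A,A')$ be the complete splitting of Definition 3.2, and use induction.

Any splitting of $E\cap A$ or of $E\cap A'$ extends to a splitting of $E$ with the same separator. Indeed, the subspace $A\cap A'\subseteq E$ lies in one of its two members, so Lemma C.1(2) applies.

For part 1, let $(W_1,W_2)$ be a splitting. If one of $A,A'$ lies in neither $W_i$, then intersecting with it gives a splitting of the corresponding restriction. Apply induction and extend. Otherwise, up to order, $A\subseteq W_1$ and $A'\subseteq W_2$. Then $A\cap A'\subseteq W_1\cap W_2$.

For part 2, Lemma C.1(1) lets us assume $U\subseteq A'$. If $U=A'$, then $(A,A')$ is the required splitting. Otherwise apply induction to $E\cap A'$, and extend the splitting if one is produced. ∎

A *circuit* is a minimal nonempty set of nonzero vectors with zero sum.

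**Lemma C.3.** Suppose that neither $O_1$ nor $O_2$ is a minor of $E$.

1. There are no $a,a+u,b,b+u\in E$ for which $u$, $a+b$ and $a+b+u$ are all missing.
2. Let $D\subsetneq X$ be subspaces with $B\cap X=D\setminus\{0\}$. Then $\dim D\le1$, and $D=0$ if $\dim X\ge4$.
3. Every zero-sum subset of $E\setminus\{0\}$ is a symmetric difference of zero-sum triples in $E\setminus\{0\}$.

*Proof.* In part 1, the restriction to the span of $a,b,u$ would be $O_1$.

In part 2, a two-dimensional subspace of $D$ and a vector of $X\setminus D$ would span a restriction equal to $O_1$. If $\dim D=1$, a four-dimensional subspace between $D$ and $X$ would give $O_2$.

For part 3 use induction on the size of the set. It suffices to consider a circuit of size $n\ge4$. Its span contains another nonzero element $c\in E$, since otherwise restricting to the span and contracting $n-4$ elements would give $O_1$. The vector $c$ is the sum of between $2$ and $n-2$ elements of the circuit, and also the sum of the remaining ones. The circuit is thus the symmetric difference of two smaller zero-sum sets. ∎

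From now on $E$ has none of the six models as a minor. By induction, all its minors of smaller dimension are trees of blocks.

### C.2 Models with a splitting

Choose a splitting $(W_1,W_2)$ whose separator $U$ has minimal dimension. Since $\dim U=\dim W_1+\dim W_2-\dim V$, minimality implies that $E\cap W_i$ spans $W_i$. It is enough to prove $U\subseteq E$. Suppose that this fails.

**Step 1. The separator contains a nonzero element of $E$.**

Otherwise the sets $E_i=(E\cap W_i)\setminus\{0\}$ are disjoint. A zero-sum triple has two elements in the same $W_i$, so it lies entirely in $E_i$. By Lemma C.3(3), every zero-sum subset of $E\setminus\{0\}$ meets $E_1$ in a zero-sum set.

But a nonzero $u\in U$ is the sum of a subset of $E_1$, and also of a subset of $E_2$. The union of these two subsets gives a contradiction.

**Step 2. Exactly one vector $u\in U$ is missing.**

Let $0\ne e\in E\cap U$. The contraction by $e$ is a tree of blocks, and has a splitting with separator $U/\langle e\rangle$. Lemma C.2(1) gives a complete splitting whose separator is contained in $U/\langle e\rangle$. Its preimage is a splitting of $E$, so by minimality this separator is all of $U/\langle e\rangle$. Hence no two missing vectors of $U$ differ by $e$.

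This holds for every such $e$, so $D=(B\cap U)\cup\{0\}$ is a subspace. It is proper in $U$ by Step 1. Lemma C.3(2) gives $D=\{0,u\}$, and in particular $\dim U\ge2$.

**Step 3. There is a minor $E'\subseteq W_1$, equal to $E\cap W_1$ or to $(E\cap W_1)\cup\{u\}$, for which $U$ is dense.**

If $\dim U\ge3$, take $E'=E\cap W_1$. Otherwise $U=\{0,e,f,u\}$ with $e,f\in E$.

We claim that some circuit in $E\cap W_2$ contains both $e$ and $f$. Being equal or lying in a common circuit is an equivalence relation on the nonzero elements of $E\cap W_2$, and $W_2$ is the direct sum of the spans of its classes [18, Chapter 4]. If the claim fails, then
$$W_2=C\oplus C',\qquad E\cap W_2\subseteq C\cup C',\qquad e\in C,\quad f\in C'.$$
As $\dim W_2\ge3$, we may assume $\dim C\ge2$. Apply Lemma C.1(2) in $W_2$ to the proper subspaces $C$ and $C'+\langle e\rangle$. This gives a splitting of $E$ with separator $\langle e\rangle$, against minimality.

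Write the circuit as $\{e,f,c,c_1,\dots,c_r\}$, and put $Z=\langle c_1,\dots,c_r\rangle$. Then $Z\cap W_1=Z\cap U=0$, and $c\equiv u$ modulo $Z$. Restrict to $W_1+Z$ and contract $Z$. Since $W_2\cap(W_1+Z)=U+Z$, the resulting model is $(E\cap W_1)\cup\{u\}$.

**Step 4. Conclusion.**

The minor $E'$ is a tree of blocks, so Lemma C.2(2) applies to it. The second alternative of that lemma would give, through Lemma C.1(2), a splitting of $E$ with a smaller separator. Hence $U$ is properly contained in a subspace of $W_1$ which is dense for $E'$.

The sets $E'$ and $E\cap W_1$ agree outside $U$. Lemma C.1(1) therefore gives $a,a+u\in(E\cap W_1)\setminus U$. Exchanging the two sides gives $b,b+u\in(E\cap W_2)\setminus U$. The vectors $a+b$ and $a+b+u$ lie outside $W_1\cup W_2$, so they are missing, as is $u$. This contradicts Lemma C.3(1).

Thus the splitting is complete, and $E$ is a tree of blocks.

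### C.3 Round models

We show that a round $E$ is a block. The set $B$ contains no coset of codimension two, because the complement of such a coset is the union of two hyperplanes. This settles $\dim V\le3$: nothing is missing in dimension at most two, and at most one vector is missing in dimension three.

**Dimension four.** No four distinct missing vectors have zero sum, since they would form a coset of codimension two.

Suppose first that no three have zero sum either. Then $B$ is independent, or it contains a basis and its sum. In the latter case the other ten nonzero vectors are sums of two missing ones, so they lie in $E$, and the model is $O_5$. Independent sets of sizes one, three and four give $O_2$, $O_3$ and $O_4$. This leaves $|B|=0$ and $|B|=2$, which are blocks.

Suppose instead that $B$ contains the nonzero vectors of a two-dimensional subspace $L$. By Lemma C.3(2), each of the other three cosets of $L$ contains a missing vector. The sum of three such vectors, one from each coset, lies in $L$. It must be zero, since otherwise four missing vectors would have zero sum. Each coset therefore contains exactly one missing vector, and these three have zero sum. The model is $O_6$, which is excluded.

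**Dimension at least five.** For $0\ne e\in E$, the contraction by $e$ is round, since a splitting of it would lift to $E$. It is thus a block. The preimage of its missing set is
$$B_e=B\cap(B+e),$$
so $B_e$ is either empty or a coset of codimension three in $V$.

If every $B_e$ is empty, then $B\cup\{0\}$ is a proper subspace. Lemma C.3(2) shows that $E$ is complete.

Otherwise let $T=B_{e_0}$ be nonempty. It is a coset of a subspace $U$ of codimension three, with $e_0\in U$ and $|U|\ge4$. We prove that $B=T$.

For each nonzero $e\in E\cap U$ we have $B_e\supseteq T$, and hence $B_e=T$. So no two missing vectors outside $T$ differ by such an $e$. It follows that $D=(B\cap U)\cup\{0\}$ is a subspace, which is proper in $U$ because $e_0\notin D$. It also follows that, in each coset of $U$ other than $T$, the missing vectors lie in a single coset of $D$. Every such coset of $U$ therefore contains a coset of $D$ which lies entirely in $E$.

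Suppose $0\ne u\in D$. Take two cosets of $U$, different from $U$ and $T$, whose sum is $T$. They contain pairs $a,a+u$ and $b,b+u$ of elements of $E$. The vectors $u$, $a+b$ and $a+b+u$ are missing, against Lemma C.3(1). Hence $D=0$. Thus $U\subseteq E$, and each of the six cosets other than $U$ and $T$ contains at most one missing vector.

Suppose finally that $b\in B\setminus T$. The coset $b+T$ is one of those six, so it contains at least $|U|-1\ge3$ elements $e\in E$. For each of them $b\in B_e$, so $|B_e|\ge4$. There is therefore a pair $\{b',b'+e\}$ of missing vectors different from $\{b,b+e\}$.

Translation by $e$ matches the eight cosets of $U$ in four pairs, and this matching is the same for all $e\in b+T$. The new missing pair cannot lie in the cosets $U$ and $b+T$, since $U\subseteq E$. It cannot lie in the cosets $b+U$ and $T$, since $b$ is the only missing vector of $b+U$. Each of the two remaining pairs of cosets contains at most one pair of missing vectors. So at most two values of $e$ are possible, which is a contradiction.

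Therefore $B=T$, and $E$ is a cubic block. This completes the proof of Proposition 3.3. ∎
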